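\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\hfill$\nabla$\par\medskip}
\newenvironment{rem}[1]{\par\medskip\noindent\textbf{Remark #1.}\ }{\hfill$\nabla$\par\medskip}
\newenvironment{pf}[1]{\par\medskip\noindent\underline{\textbf{Proof of #1:}}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Optimal Accuracy of Final-state, Open-loop Control of Symmetric Parabolic PDEs under Time-invariant Model Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, one open-loop control is required to steer close to a given target every system lying within a distance $\delta$ of a nominal one. The nominal system is a symmetric, second-order parabolic equation with bounded measurable coefficients and Dirichlet conditions on a bounded open set. Targets range over the unit ball of $H_0^1$, the final error is measured in $L_2$, model errors do not depend on time, and no bound is imposed on the controls. For model errors made up of a symmetric form, a drift and an $H^{-1}$ change of the actuators, the least error which can be guaranteed is determined, up to constant factors, by a spectral formula. When the equation is perturbed only through its coefficients, actuator errors still being allowed, this error is $O(\delta)$ if and only if the associated \emph{wave} equation is exactly controllable. It is bounded by a positive power of $\delta$ if and only if a polynomial Hautus inequality holds. That inequality holds with one actuator, in any dimension, for almost every potential and actuator profile in an explicit random family. It also yields algebraic accuracy for controls computed from Galerkin matrices. For distributed control of the planar heat equation (HEq), each of the rates $\delta$, $\sqrt\delta$ and $1/\log(1/\delta)$ is shown to occur, even with exactly known actuators.
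\end{abstract}

\section{Introduction}

An open-loop control is computed from a model and then applied, without correction, to a system which differs from that model. Coefficients and actuators are only known approximately, and the computation itself replaces the PDE by a finite-dimensional system.

For final-state control of parabolic equations, Corr\^ea, L\'opez-Flores and Madureira ([6]) prove that controls obtained from Galerkin models converge to the optimal one when the penalty on the control energy is fixed. Their argument bounds the effect of the model error by the size of that error times the norm of the control. They also point out that small final errors often require small penalties.

However, for the HEq with localized actuators, reaching all targets in the unit ball of $H_0^1$ with accuracy $\varepsilon$ takes controls of norm at least $e^{c/\varepsilon}$. With a model error $\delta$, a bound of the kind just described therefore certifies no accuracy better than $c/\log(1/\delta)$. The question is whether this is a limitation of open-loop control or only of the bound.

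In this work, the question is answered for symmetric nominal equations and time-invariant errors in the equation and the actuators. The best accuracy can be as good as $O(\delta)$, although the controls which achieve it are as large as $e^{c/\delta}$. Whether this happens is decided by the wave equation with the same actuators. Thus the position of the control region, which has no bearing on the approximate controllability of the HEq, governs the accuracy which is attainable with an imperfect model.

Section 2 formulates the problem. Section 3 gives the main result (Proposition 3.1) and its consequences. Section 4 describes how the controls are built and how controls can be computed from Galerkin matrices. Their peak values are estimated in Section 5, and Section 6 contains examples. All proofs are collected in the Appendix.

\section*{Notation}
\begin{itemize}
\item $\Omega\subset\R^d$ - non-empty, bounded, open set; $t_F>0$ - final time.
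\item $H=L_2(\Omega)$, $V=H_0^1(\Omega)$, $V'=H^{-1}(\Omega)$ - spaces of real functions, complexified when needed.
\item $U$ - real, separable Hilbert space of control values.
\item $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ - norm and inner product of $H$ or $U$; the latter also denotes the pairing of $V'$ and $V$.
\item $\|z\|_{\pm1}=\|A^{\pm1/2}z\|$ - norms of $V$ and $V'$, with $A$ as in (2.1).
\item $[Z]$, $[Z]_{\pm1}$ - $L_2$ norms in time of $\|Z(\cdot)\|$ and $\|Z(\cdot)\|_{\pm1}$.
\item $\omega_1^2\le\omega_2^2\le\cdots$ and $\phi_1,\phi_2,\dots$ - eigenvalues and orthonormal eigenfunctions of $A$.
\item $S(s,\zeta)=\sin(s\sqrt\zeta)/\sqrt\zeta$ - an entire function of $\zeta$.
\item $c$, $C$ - positive constants which may change from line to line; $f\asymp g$ means $cg\le f\le Cg$.
\end{itemize}

\section{Background and Problem Formulation}

For an exactly known model, approximate controllability is characterized by Fattorini's test ([12]), and its exponential cost is studied in ([13], [16], [22]). The passage from wave controls to heat controls goes back to Russell ([23]). The version closest to the one used below is due to Ervedoza and Zuazua ([11]). For systems with unknown parameters, control of the average state and its relation to simultaneous control are treated in ([19], [20]).

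The object here is different, namely, the worst final error over a whole neighbourhood of models, as a function of the size of that neighbourhood. No earlier determination of this quantity for parabolic equations appears to be available.

The nominal system is
\[
\theta'+A\theta=Bu \ \text{ on } (0,t_F),\qquad \theta(0)=0,\qquad A=-\dv(a\nabla\,\cdot\,)+a_0:V\to V'. \tag{2.1}
\]
The matrix $a(x)$ is symmetric, bounded, measurable and uniformly positive, $a_0\in L_\infty(\Omega)$, and $B:U\to H$ is bounded. The ``point'' controls of [6] correspond to $U=\R^m$ and $Bw=\sum_i w_i\beta_i$ with $\beta_i\in H$. Distributed controls on an open set $\cO\subset\Omega$ correspond to $U=L_2(\cO)$, with $B$ the extension by zero.

Multiplying $\theta$ and $u$ by $e^{\sigma(t_F-t)}$ adds the constant $\sigma$ to $a_0$ in every model and leaves final states unchanged. It is therefore assumed that $a_0\ge1$. Then $\omega_1\ge1$ and $\|z\|_{-1}\le\|z\|\le\|z\|_1$.

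A \emph{model} is a pair $(\tilde A,\tilde B)$ with $\tilde A=A+Q+b\cdot\nabla$, where $Q:V\to V'$ is symmetric, $b\in L_\infty(\Omega)^d$, and $\tilde B:U\to H$ is bounded. For $0<\delta\le1/6$, three classes of models are considered.
\begin{itemize}
\item $\M_f(\delta)$ (\emph{form errors}) consists of the models such that, for all $z\in V$ and $w\in U$,
\[
\|Qz\|_{-1}\le\delta\|z\|_1,\qquad |a^{-1/2}b|\le\delta\ \text{ a.e.},\qquad \|(\tilde B-B)w\|_{-1}\le\delta\|w\|. \tag{2.2}
\]
\item $\M_c(\delta)$ (\emph{coefficient errors}) consists of the models in $\M_f(\delta)$ with $Q=-\dv(\check a\nabla\,\cdot\,)+\check a_0$, where $\check a$ is symmetric, $-\delta a\le\check a\le\delta a$ and $|\check a_0|\le\delta a_0$.
\item $\M_0(\delta)$ (\emph{exact actuators}) consists of the models in $\M_c(\delta)$ with $\tilde B=B$.
\end{itemize}
The equations in $\M_c(\delta)$ are of the type considered in [6]. The $H^{-1}$ norm in (2.2) allows the profiles $\beta_i$ to be displaced by a distance of order $\delta$.

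Since $\|(\tilde A-A)z\|_{-1}\le2\delta\|z\|_1$, every model is coercive. Its control-to-final-state operator is denoted by $\tilde\T$, and that of (2.1) by $\T$. For a target $\theta_r$ and $\star\in\{0,c,f\}$, consider
\[
\underline{\textit{Prob. } R_\star:}\qquad e_\star(\delta,\theta_r)\triangleq\inf_{u\in L_2(0,t_F;U)}\ \sup_{(\tilde A,\tilde B)\in\M_\star(\delta)}\|\tilde\T u-\theta_r\|,
\]
and let $E_\star(\delta)\triangleq\sup\{e_\star(\delta,\theta_r):\|\theta_r\|_1\le1\}$. Clearly $E_0\le E_c\le E_f\le1$.

\section{Final State Positioning under Model Errors}

For $\omega\ge0$, define
\[
\gamma(\omega)\triangleq\min_{z\in V,\ \|z\|=1}\left\{\|(A^{1/2}-\omega)z\|^2+\|B^*z\|^2\right\}^{1/2},\qquad \gamma_k\triangleq\gamma(\omega_k).
\]
The minimum exists because $V$ is compactly embedded in $H$. This quantity is modelled on Eising's distance to uncontrollability ([10]), with $A^{1/2}$ in place of $A$. Fattorini's test says that (2.1) is approximately controllable if and only if every $\gamma_k$ is positive. With the convention $\delta/0=\infty$, let
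\[
\Phi(\delta)\triangleq\sup_{k\ge1}\ \min\left\{\frac1{\omega_k},\ \frac{\delta}{\gamma_k}\right\}.
\]

\begin{stmt}{Proposition 3.1}
There is a constant $C$, depending only on $\omega_1$ and $\|B\|$, such that for all $t_F>0$ and $0<\delta\le1/6$,
\[
C^{-1}\Phi(\delta)\le E_f(\delta)\le C\,\Phi(\delta).
\]
In particular, $E_0(\delta)\le E_c(\delta)\le C\Phi(\delta)$.
\end{stmt}

No regularity of the domain or of the coefficients is required. To read off rates, consider for $p\ge0$ the polynomial Hautus inequality
\[
\inf_{k\ge1}\ \omega_k^p\,\gamma_k>0. \tag{$H_p$}
\]

\begin{stmt}{Proposition 3.2}
Let $p\ge0$. As $\delta\to0$, the following hold.\\
\textbf{(a)} $E_f(\delta)=O(\delta^{1/(1+p)})$ if and only if $(H_p)$ holds.\\
\textbf{(b)} If $E_c(\delta)=O(\delta^{1/(1+p)})$, then $(H_{2p})$ holds. Hence $E_c(\delta)=O(\delta^\alpha)$ for some $\alpha>0$ if and only if $(H_p)$ holds for some $p$.\\
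\textbf{(c)} $E_c(\delta)=O(\delta)$ if and only if the wave equation $y''+Ay=Bv$ is exactly controllable in $V\times H$, by $L_2$ controls, in some finite time.
\end{stmt}

For distributed controls on smooth domains, the geometric control condition of [2] is the classical sufficient condition for the property in \textbf{(c)}.

With finitely many actuators, the exponent of $\delta$ cannot exceed $1/d$. Yet a positive exponent is typical even with one actuator, in the following sense. Let $\mathcal D_n$ be the set of dyadic cubes of side $2^{-n}$ which meet $\Omega$, and put
\[
\xi(x)=\sum_{n\ge1}2^{-n}\sum_{I\in\mathcal D_n}\xi_I\,1_I(x),\qquad x\in\Omega,
\]
where the $\xi_I$ are independent and uniform on $[0,1]$. Let $\xi'$ be an independent copy of $\xi$.

\begin{stmt}{Proposition 3.3}
\textbf{(a)} If $U=\R^m$, then $E_0(\delta)\ge c(\delta/m)^{1/d}$, with $c$ depending only on $A$.\\
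\textbf{(b)} Let $\beta\in H$ and $0<\eta\le1$. Almost surely, the system with operator $A+\eta\xi$ and the single actuator $\beta+\eta\xi'$ satisfies $(H_p)$ with $p=d(5d+12)$. For this system, $E_f(\delta)=O(\delta^{1/(1+p)})$.
\end{stmt}

\begin{rem}{3.1}
The actuator in \textbf{(b)} is not localized, and the value of $p$ has not been optimized. The main step is a polynomial lower bound for all eigenvalue gaps. It adapts the rank-one interlacing argument of [5] to small cubes. Spacing estimates for single-scale continuum potentials at low energy are proved in [9], and random dyadic expansions are used for lattice operators in [4].
\end{rem}

\section{Approximate Solutions}

For one actuator, the final state is $F(A)\beta$, where $F$ is the Laplace transform of $u(t_F-\cdot)$. The size of $u$ is reflected in the values of $F$ on the imaginary axis. The models in $\M_f(\delta)$, on the other hand, only involve its values in the region
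\[
\mathcal P=\{x+iy:\ x\ge1/2,\ y^2\le x\}.
\]
The controls used here have transforms which are moderate on $\mathcal P$, however large they are elsewhere. They are obtained from wave controls on an interval $(0,L)$.

Given $L\ge1$ and a cut-off frequency $\Lambda\ge1$, put
\[
\tau=\min\{1,\,t_F,\,L/\Lambda\},\qquad n=\lceil\tau\Lambda^2+512L^2/\tau\rceil. \tag{4.1}
\]
Let $\varphi$ be the infinite convolution of the uniform probability densities on the intervals $(0,\tau n/(n+i)^2)$, $i\ge1$. Define
\[
\mu=\sum_{j=0}^{n-1}\frac{(t^j\varphi)^{(j)}}{j!},\qquad
\kappa(t,s)=\sum_{l\ge0}\frac{(-1)^ls^{2l+1}}{(2l+1)!}\,\mu^{(l)}(t),\qquad
(\mathcal Kv)(t)=\int_0^L\kappa(t_F-t,s)v(s)\,ds, \tag{4.2}
\]
and let $\hat\mu(\zeta)=\int\mu(t)e^{-t\zeta}dt$.

\begin{stmt}{Proposition 4.1}
\textbf{(a)} The series for $\kappa$ converges uniformly on $\R\times[0,L]$, vanishes for $t\notin[0,\tau]$, and $|\kappa|\le2^{10n}$ there.\\
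\textbf{(b)} For $\zeta\in\mathbb C$ and $0\le s\le L$, $\ \int_0^{t_F}\kappa(t,s)e^{-t\zeta}dt=\hat\mu(\zeta)S(s,\zeta)$.\\
\textbf{(c)} For $\zeta\in\mathcal P$, $\ |\hat\mu(\zeta)|\le2$ and $|1-\hat\mu(\zeta)|\le2|\zeta|/\Lambda^2$.
\end{stmt}

\begin{rem}{4.1}
Kernels given by such power series are those of [11]. The point of the present choice of $\mu$ is \textbf{(c)}. It makes the parabolic final state produced by $\mathcal Kv$ close to the wave state produced by $v(L-\cdot)$, for all models at once. The map $\mathcal K$ involves neither $A$ nor $B$.
\end{rem}

The same map leads to a Galerkin scheme. Let $X\subset V$ be finite-dimensional, $P_X$ the orthogonal projection of $H$ onto $X$, and $A_X$ the Galerkin operator of $A$ on $X$. Let $h\in(0,1]$ satisfy
\[
\|A^{-1}-A_X^{-1}P_X\|_{H\to H}\le h^2 .
\]
For linear finite elements on shape-regular meshes of a convex polyhedron, with $a$ Lipschitz, $h$ can be taken to be a multiple of the mesh size. Define $\W_Xv=\int_0^LS(s,A_X)P_XBv(s)\,ds$, and let $v_X$ be the solution of
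\[
\underline{\textit{Prob. } W_X:}\qquad\min_{v\in L_2(0,L;U)}\ \|\W_Xv-\theta_r\|^2+\rho\,[v]^2 .
\]

\begin{stmt}{Proposition 4.2}
Assume $(H_p)$. There are constants $C_2\ge1$ and $C$, independent of $X$, $h$ and $t_F$, such that for
\[
\Lambda=h^{-2/(3+4p)},\qquad L=C_2\Lambda^p,\qquad \rho=L^{5/3}h^{4/3}
\]
and every $\theta_r\in V$, the control $u_X=\mathcal Kv_X$ satisfies $\|\T u_X-\theta_r\|\le Ch^{2/(3+4p)}\|\theta_r\|_1$.
\end{stmt}

For $m$ actuators, the computation consists of three steps.
\begin{itemize}
\item[\textbf{(1)}] In an orthonormal basis of $X$, form the matrices $\mathbf A$ of $A_X$ and $\mathbf M$ of $P_XB$, and the coordinate vector $\bar\theta$ of $P_X\theta_r$.
\item[\textbf{(2)}] Form $\mathbf G=\int_0^LS(s,\mathbf A)\mathbf M\mathbf M^{\rm T}S(s,\mathbf A)\,ds$ and put $v_X(s)=\mathbf M^{\rm T}S(s,\mathbf A)(\rho\mathbf I+\mathbf G)^{-1}\bar\theta$.
\item[\textbf{(3)}] Apply $\mathcal K$.
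\end{itemize}
Step \textbf{(2)} is the formula of ([6], Proposition 4.2), with the wave propagator in place of the matrix exponential.

\section{Peak Values of the Control Signals}

The infimum in \emph{Prob.} $R_\star$ involves no constraint on $u$. The next statement gives a peak-value constraint which can be added without changing the order of the error.

\begin{stmt}{Proposition 5.1}
For every target with $\|\theta_r\|_1\le1$, the upper bound of Proposition 3.1 is achieved by a control such that
\[
\sup_t\|u(t)\|\le\exp\left\{\frac C\delta+C\Big(1+\frac1{t_F}\Big)\frac{\Phi(\delta)^2}{\delta^2}\right\},
\]
where $C$ depends only on $\omega_1$ and $\|B\|$.
\end{stmt}

This can be compared with a lower bound of a known type (see [13]), whose short proof is included for completeness.

\begin{stmt}{Proposition 5.2}
Let $A=-\Delta+1$, let $t_F$ be fixed, and assume that all functions in the range of $B$ vanish on some open cube in $\Omega$. For every small $\varepsilon$ there is a target with $\|\theta_r\|_1\le1$ such that $\|\T u-\theta_r\|\le\varepsilon$ implies $[u]\ge e^{c/\varepsilon}$.
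\end{stmt}

\begin{rem}{5.1}
In the setting of Proposition 5.2, suppose that the wave equation is exactly controllable, so that $\Phi(\delta)\le C\delta$. One control of peak value $e^{C/\delta}$ then steers every model in $\M_f(\delta)$ to within $C\delta$ of the target. For some targets, a norm $e^{c/\delta}$ is needed to do this for the nominal model alone. In this case, robustness affects at most the constant in the exponent of the worst-case cost.
\end{rem}

\section{Examples for the HEq}

Throughout this section, $A=-\Delta+1$.

\subsection{A One-Dimensional Example}

Let $\Omega=(0,1)$ and let the only actuator be the indicator of $(x_0-r,x_0+r)\subset\Omega$, as in the experiments on actuator location in [6]. The numbers $\omega_k$ are uniformly separated, so Lemma A.1(c) gives
\[
\gamma_k\asymp k^{-1}|\sin(k\pi x_0)\sin(k\pi r)| .
\]
The set of pairs $(x_0,r)$ for which the product of sines is smaller than $\epsilon<1/2$ in modulus has measure $O(\epsilon\log(1/\epsilon))$. By the Borel--Cantelli lemma, almost every pair satisfies $(H_p)$ for all $p>2$. By Dirichlet's approximation theorem, no pair satisfies it with $p<2$.

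Thus, for almost every such actuator, $E_f(\delta)=O(\delta^\alpha)$ holds for all $\alpha<1/3$ and fails for all $\alpha>1/3$.

\subsection{Three Two-Dimensional Examples}

In the following cases the order of the error is the same for the three classes of models. In particular, the lower bounds do not rely on errors in the actuators.

\begin{stmt}{Proposition 6.1}
Consider distributed controls on a non-empty open set $\cO$. For each $\star\in\{0,c,f\}$ and all small $\delta$, the following hold.\\
\textbf{(a)} If $\Omega$ is the unit disk and $\cO=\{r_0<|x|<1\}$ with $0<r_0<1$, then $E_\star(\delta)\asymp\delta$.\\
\textbf{(b)} If $\Omega=(0,\pi)^2$ and $\overline\cO\subset\Omega$, then $E_\star(\delta)\asymp\sqrt\delta$.\\
\textbf{(c)} If $\Omega$ is the unit disk and $\overline\cO\subset\Omega$, then $E_\star(\delta)\asymp1/\log(1/\delta)$.
\end{stmt}

With an exact model, the logarithm of the worst-case cost of accuracy $\varepsilon$ is of order $1/\varepsilon$ in both \textbf{(a)} and \textbf{(c)}, by [22] and Proposition 5.2. With model errors, an arbitrarily thin ring along the boundary is exponentially more accurate, as $\delta\to0$, than the whole disk which it surrounds.

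\section{Concluding remarks}

The accuracy which open-loop control can guarantee for a symmetric parabolic equation, under time-invariant form and actuator errors, has been determined up to constant factors. It is governed by the Hautus function of $A^{1/2}$, and its order does not depend on the control time.

Some questions are not settled here. For $\M_c(\delta)$, Proposition 3.2 leaves a gap between $(H_p)$ and $(H_{2p})$ when $p>0$. For $\M_0(\delta)$ the upper bound is general, but matching lower bounds have only been proved in the cases of Proposition 6.1. Nominal equations with drift are not covered. Finally, the results rest on cancellations in time. They give no protection against time-varying model errors, or against errors in computing and applying the signal $u$ itself.

\section*{References}
{\parindent0pt\parskip4pt

[1] Aleksandrov, A.B.; Peller, V.V., \emph{Operator H\"older--Zygmund functions}, Adv. Math., vol. \textbf{224}, pp. 910--966, 2010.

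[2] Bardos, C.; Lebeau, G.; Rauch, J., \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim., vol. \textbf{30}, pp. 1024--1065, 1992.

[3] Burq, N.; Zworski, M., \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc., vol. \textbf{17}, pp. 443--471, 2004.

[4] Chulaevsky, V., \emph{Uniform Anderson localization, unimodal eigenstates and simple spectra in a class of ``haarsh'' deterministic potentials}, arXiv:1307.7047, 2013.

[5] Combes, J.-M.; Germinet, F.; Klein, A., \emph{Generalized eigenvalue-counting estimates for the Anderson model}, J. Stat. Phys., vol. \textbf{135}, pp. 201--216, 2009.

[6] Corr\^ea, G.O.; L\'opez-Flores, M.M.; Madureira, A.L., \emph{Final-state, open-loop control of parabolic PDEs with Dirichlet boundary conditions}, arXiv:2209.00683, 2022.

[7] Crouzeix, M.; Palencia, C., \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., vol. \textbf{38}, pp. 649--655, 2017.

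[8] Davies, E.B., \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

[9] Dietlein, A.; Elgart, A., \emph{Level spacing and Poisson statistics for continuum random Schr\"odinger operators}, arXiv:1712.03925, 2017.

[10] Eising, R., \emph{Between controllable and uncontrollable}, Systems Control Lett., vol. \textbf{4}, pp. 263--264, 1984.

[11] Ervedoza, S.; Zuazua, E., \emph{Sharp observability estimates for heat equations}, Arch. Ration. Mech. Anal., vol. \textbf{202}, pp. 975--1017, 2011.

[12] Fattorini, H.O., \emph{Some remarks on complete controllability}, SIAM J. Control, vol. \textbf{4}, pp. 686--694, 1966.

[13] Fern\'andez-Cara, E.; Zuazua, E., \emph{The cost of approximate controllability for heat equations: the linear case}, Adv. Differential Equations, vol. \textbf{5}, pp. 465--514, 2000.

[14] H\"ormander, L., \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

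[15] Jaffard, S., \emph{Contr\^ole interne exact des vibrations d'une plaque rectangulaire}, Portugal. Math., vol. \textbf{47}, pp. 423--429, 1990.

[16] Laurent, C.; L\'eautaud, M., \emph{Tunneling estimates and approximate controllability for hypoelliptic equations}, arXiv:1703.10797, 2017.

[17] Lebeau, G.; Zuazua, E., \emph{Null-controllability of a system of linear thermoelasticity}, Arch. Ration. Mech. Anal., vol. \textbf{141}, pp. 297--329, 1998.

[18] Lions, J.L., \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

[19] Loh\'eac, J.; Zuazua, E., \emph{From averaged to simultaneous controllability}, Ann. Fac. Sci. Toulouse Math., vol. \textbf{25}, pp. 785--828, 2016.

[20] L\"u, Q.; Zuazua, E., \emph{Averaged controllability for random evolution partial differential equations}, J. Math. Pures Appl., vol. \textbf{105}, pp. 367--414, 2016.

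[21] Miller, L., \emph{Controllability cost of conservative systems: resolvent condition and transmutation}, J. Funct. Anal., vol. \textbf{218}, pp. 425--444, 2005.

[22] Phung, K.D., \emph{Note on the cost of the approximate controllability for the heat equation with potential}, J. Math. Anal. Appl., vol. \textbf{295}, pp. 527--538, 2004.

[23] Russell, D.L., \emph{A unified boundary controllability theory for hyperbolic and parabolic partial differential equations}, Stud. Appl. Math., vol. \textbf{52}, pp. 189--211, 1973.

[24] Tucsnak, M.; Weiss, G., \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.
\par}

\section*{Appendix}

Four lemmas are established first. Let $X_K=\operatorname{span}\{\phi_1,\dots,\phi_K\}$, and let $P_K$ be the orthogonal projection onto $X_K$, which is a contraction in $V$, $H$ and $V'$. Let
\[
Y(\omega,\epsilon)=\operatorname{span}\{\phi_j:|\omega_j-\omega|\le\epsilon\}.
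\]
The elements of this space are the wave packets of ([24], Chapter 6).

\begin{stmt}{Lemma A.1}
\textbf{(a)} For every $\omega\ge0$ there is $k$ with $|\omega_k-\omega|\le\gamma(\omega)$ and $\gamma_k\le2\gamma(\omega)$.\\
\textbf{(b)} If $\epsilon>0$ and $\gamma_k\le\epsilon/2$, there is a unit vector $z\in Y(\omega_k,\epsilon)$ with
\[
\|(A^{1/2}-\omega_k)z\|\le2\gamma_k,\qquad\|B^*z\|\le2\gamma_k(1+\|B\|/\epsilon).
\]
\textbf{(c)} For one actuator $\beta$, if $g_k\triangleq\min_{j\ne k}|\omega_j-\omega_k|>0$, then
\[
\frac{|\langle\beta,\phi_k\rangle|}{1+2\|\beta\|/g_k}\le\gamma_k\le|\langle\beta,\phi_k\rangle| .
\]
\end{stmt}

\begin{pf}{Lemma A.1}
\textbf{(a)} The function $\gamma$ is $1$-Lipschitz and $\gamma(\omega)\ge\min_k|\omega_k-\omega|$.

\textbf{(b)} The component of a minimizer orthogonal to $Y(\omega_k,\epsilon)$ has norm at most $\gamma_k/\epsilon\le1/2$. Remove it and normalize.

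\textbf{(c)} The upper bound follows by taking $z=\phi_k$. Write a minimizer as $t\phi_k+z'$ with $z'\perp\phi_k$. Then $\|z'\|\le\gamma_k/g_k$, $\ |t\langle\beta,\phi_k\rangle|\le\gamma_k+\|\beta\|\|z'\|$ and $1\le|t|+\|z'\|$. These give the lower bound.
\end{pf}

The next lemma follows the time cut-off argument of ([3], [21]). The differences are that $Z$ need not solve the wave equation and that the Hautus bound is assumed only up to the frequency $\Lambda$.

\begin{stmt}{Lemma A.2}
There is an absolute constant $C_1\ge1$ with the following property. Assume that
\[
0<\Gamma\le1\le\Lambda,\qquad \gamma\ge\Gamma\ \text{ on }[0,\Lambda],\qquad L=C_1/\Gamma. \tag{A.1}
\]
Then, for all $K$ and all $Z\in C^2([0,L];X_K)$,
\[
\|Z'(0)\|_{-1}\le2\sqrt L\,[B^*Z]+\mathcal N(Z),\qquad
\mathcal N(Z)\triangleq2\sqrt L\,[Z''+AZ]_{-1}+\frac{C_1}{\Lambda\sqrt L}[Z]_1 .
\]
\end{stmt}

\begin{pf}{Lemma A.2}
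For the moment, let $L\ge1$ be arbitrary. Put $f=Z''+AZ$, $\ e=(\|Z\|^2+\|Z'\|_{-1}^2)^{1/2}$ and $e_0=e(0)$. Since $(e^2)'=2\langle A^{-1}Z',f\rangle$, one has $|e(s)-e_0|\le\sqrt L[f]_{-1}$. If $e_0\le2\sqrt L[f]_{-1}$ there is nothing to prove. Otherwise $e_0/2\le e\le3e_0/2$ on $[0,L]$.

Let $\chi(s)=\sin^2(\pi s/L)$, and extend $W=\chi Z$ by zero to a function in $H^2(\R;X_K)$. Then
\[
g\triangleq W''+AW=\chi f+2\chi'Z'+\chi''Z,\qquad [g]_{-1}\le[f]_{-1}+CL^{-1/2}e_0 .
\]
The Fourier transforms in $s$ satisfy $\hat g(\omega)=(A-\omega^2)\hat W(\omega)$, so that $\|(A^{1/2}-|\omega|)\hat W\|\le\|\hat g\|_{-1}$. Use $\gamma(|\omega|)\ge\Gamma$ when $|\omega|\le\Lambda$, and use $|\omega|\|\hat W\|\le\|\hat W\|_1+\|\hat g\|_{-1}$ otherwise. For all $\omega$, it follows that
\[
\|\hat W\|\le\Gamma^{-1}\big(\|\hat g\|_{-1}+\|B^*\hat W\|\big)+\Lambda^{-1}\|\hat W\|_1 .
\]
Moreover, $|\omega|\|\hat W\|_{-1}\le\|\hat W\|+\|\hat g\|_{-1}$ and $\chi e\le\|W\|+\|W'\|_{-1}+|\chi'|e$. Plancherel's theorem therefore gives
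\[
\sqrt L\,e_0\le C_0\Gamma^{-1}\big([f]_{-1}+[B^*Z]+L^{-1/2}e_0\big)+C_0\Lambda^{-1}[Z]_1,
\]
with an absolute constant $C_0\ge1$. For $C_1=2C_0$ and $L=C_1/\Gamma$, one has $C_0\Gamma^{-1}=L/2$. The term in $e_0$ on the right is then absorbed by the left side.
\end{pf}

For a model $(\tilde A,\tilde B)$, let $\tilde A_K=P_K\tilde A|_{X_K}$ and $\tilde\W_Kv=\int_0^LS(s,\tilde A_K)P_K\tilde Bv(s)\,ds$.

\begin{stmt}{Lemma A.3}
Assume (A.1) and let $\|\theta_r\|_1\le1$. There is $v\in L_2(0,L;U)$ with $[v]\le2\sqrt L$ such that, for all $0\le\delta\le1/6$, all models satisfying (2.2) and all $K$,
\[
\|\tilde\W_Kv-P_K\theta_r\|\le Ce^{\delta L}(\delta L+1/\Lambda),
\]
where $C$ is absolute.
\end{stmt}

\begin{pf}{Lemma A.3}
On the vector space $\bigcup_KC^2([0,L];X_K)$, the functional $Z\mapsto\langle Z'(0),\theta_r\rangle$ is bounded by the sum of the two seminorms of Lemma A.2. By the Hahn--Banach theorem, it is a sum of two functionals, each bounded by one of them. Thus there is $v$ with $[v]\le2\sqrt L$ such that, for all $Z$ in this space,
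\[
\Big|\langle Z'(0),\theta_r\rangle-\int_0^L\langle Z,Bv\rangle\,ds\Big|\le\mathcal N(Z). \tag{A.2}
\]
This $v$ depends neither on the model nor on $K$.

Write $\tilde A_K=G+D$, where $G=P_K(A+Q)$ is symmetric on $X_K$ and $D=P_K\,b\cdot\nabla$ satisfies $\|Dz\|\le\delta\|z\|_1$. For $z\in X_K$, let $Z(s)=S(s,\tilde A_K^*)z$. Then
\[
Z''+GZ+D^*Z=0,\qquad Z(0)=0,\qquad Z'(0)=z .
\]
The energy $\mathcal E=\|Z'\|^2+\langle GZ,Z\rangle+2\langle DZ,Z\rangle$ satisfies
\[
\mathcal E\ge\|Z'\|^2+(1-3\delta)\|Z\|_1^2\ge\|Z'\|^2+\tfrac12\|Z\|_1^2,\qquad
\mathcal E'=2\langle DZ,Z'\rangle\le2\delta\mathcal E .
\]
Hence $[Z]_1\le\sqrt{2L}\,e^{\delta L}\|z\|$. By (2.2),
\[
[Z''+AZ]_{-1}\le2\delta[Z]_1,\qquad\Big|\int_0^L\langle Z,(\tilde B-B)v\rangle\,ds\Big|\le2\delta\sqrt L\,[Z]_1 .
\]
Since $\int_0^L\langle Z,\tilde Bv\rangle\,ds=\langle z,\tilde\W_Kv\rangle$, inequality (A.2) yields
\[
|\langle z,\theta_r-\tilde\W_Kv\rangle|\le Ce^{\delta L}(\delta L+1/\Lambda)\|z\|
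\]
for every $z\in X_K$.
\end{pf}

All lower bounds for $E_\star$ rest on one identity. Suppose that $\psi\in V$ and $\tilde A^*\psi=\lambda\psi$ with $\lambda$ real. Testing the equation with $\psi$ gives
\[
\langle\tilde\T u,\psi\rangle=\langle\tilde BF(\lambda),\psi\rangle,\qquad
F(\lambda)\triangleq\int_0^{t_F}e^{-\lambda(t_F-t)}u(t)\,dt. \tag{A.3}
\]

\begin{stmt}{Lemma A.4}
Let $\omega\ge1$ and let $z\in Y(\omega,\delta\omega/8)$ be a unit vector. If $\|B^*z\|\le\delta\omega/2$, then $E_c(\delta)\ge1/(4\omega)$. If $B^*z=0$, then $E_0(\delta)\ge1/(4\omega)$.
\end{stmt}

\begin{pf}{Lemma A.4}
Note that $\|z\|_1\le2\omega$ and $\|z\|_{-1}\le2/\omega$. Put $\theta_r=z/(2\omega)$ and $\tilde Bw=Bw-\langle Bw,z\rangle z$, so that $\tilde B^*z=0$. The models $(e^\sigma A,\tilde B)$ with $|\sigma|\le\delta/2$ belong to $\M_c(\delta)$, and they belong to $\M_0(\delta)$ if $B^*z=0$.

Let $u$ have error at most $E$ for all of them. Let $j$ range over the indices defining $Y(\omega,\delta\omega/8)$, and put
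\[
\sigma_j=2\log(\omega_j/\omega)\in[-\delta/3,\delta/3],\qquad
f_j(\sigma)=\langle\tilde BF(e^\sigma\omega^2)-\theta_r,\phi_j\rangle^2 .
\]
By (A.3), $\sum_jf_j(\sigma+\sigma_j)\le E^2$ for $|\sigma|\le\delta/2$. Integrating and translating each term gives
\[
\int_{-\delta/6}^{\delta/6}\sum_jf_j(\sigma)\,d\sigma\le\delta E^2 .
\]
The integrand is at least $\langle\tilde BF(e^\sigma\omega^2)-\theta_r,z\rangle^2=1/(4\omega^2)$. Thus $E^2\ge1/(12\omega^2)$.
\end{pf}

\begin{pf}{Proposition 3.1}
Write $\Phi=\Phi(\delta)$. As $\gamma_1\le\|B\|$, one has $\Phi\ge\delta/\max\{\omega_1,\|B\|\}$. Use is made below of Proposition 4.1, whose proof is independent of the other results.

\emph{Upper bound.} Let $\|\theta_r\|_1\le1$. If $\Phi>1/2$, take $u=0$. Otherwise put
\[
\Lambda=\frac1{2\Phi},\qquad\Gamma=\min\{1,\delta\Lambda\},\qquad L=\frac{C_1}\Gamma .
\]
If $\gamma(\omega)<\Gamma$ for some $\omega\in[0,\Lambda]$, Lemma A.1(a) gives $k$ with $\omega_k<\Lambda+1\le1/\Phi$ and $\gamma_k<\delta/\Phi$. This contradicts the definition of $\Phi$, so (A.1) holds. Moreover, $\delta L=C_1\max\{\delta,2\Phi\}$ is at most $C_1$ and at most $C\Phi$. The function $v$ of Lemma A.3 therefore satisfies
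\[
\|\tilde\W_Kv-P_K\theta_r\|\le C\Phi \tag{A.4}
\]
for all $K$ and all models in $\M_f(\delta)$.

Take $u=\mathcal Kv$ and fix such a model. By Proposition 4.1(b), the final state of its Galerkin system on $X_K$ is
\[
\tilde\T_Ku=\int_0^{t_F}e^{-t\tilde A_K}P_K\tilde B\,u(t_F-t)\,dt=\hat\mu(\tilde A_K)\,\tilde\W_Kv .
\]
For a complex unit vector $z$, the number $\langle\tilde A_Kz,z\rangle$ has real part at least $\frac23\|z\|_1^2$ and imaginary part at most $\delta\|z\|_1$ in modulus. The numerical range of $\tilde A_K$ thus lies in $\mathcal P$.

By [7], if $g$ is holomorphic near the numerical range of a matrix $M$, then $\|g(M)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ on that range. Put $g(\zeta)=(1-\hat\mu(\zeta))(1+\Lambda^2/\zeta)$. By Proposition 4.1(c), $|\hat\mu|\le2$ and $|g|\le5$ on $\mathcal P$. Hence $\hat\mu(\tilde A_K)$ and $g(\tilde A_K)$ are bounded by an absolute constant.

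Let $w=(I+\Lambda^{-2}\tilde A_K)^{-1}P_K\theta_r$ and $y=P_K\theta_r-w=\Lambda^{-2}\tilde A_Kw$. Then
\[
\Lambda^2\|y\|^2=\langle\tilde Aw,P_K\theta_r-w\rangle\le\tfrac43\|w\|_1-\tfrac23\|w\|_1^2\le1 .
\]
Since $(I+\Lambda^2\tilde A_K^{-1})y=P_K\theta_r$,
\[
\tilde\T_Ku-P_K\theta_r=\hat\mu(\tilde A_K)\big(\tilde\W_Kv-P_K\theta_r\big)-g(\tilde A_K)y .
\]
By (A.4), the norm of this vector is at most $C\Phi$, uniformly in $K$. As $\tilde A$ is bounded and coercive, the Galerkin final states $\tilde\T_Ku$ converge weakly in $H$ to $\tilde\T u$ ([18], Chapter III, Section 1). Therefore $\|\tilde\T u-\theta_r\|\le C\Phi$.

\emph{Lower bound.} Fix $k$, and put $\omega=\omega_k$ and $C_B=6+4\|B\|$. There is a unit vector $z$ with
\[
\|z\|_1\le2\omega,\qquad\|(A-\omega^2)z\|_{-1}\le C_B\gamma_k,\qquad\|B^*z\|\le C_B\gamma_k,\qquad\langle z,\phi_k\rangle\ge0 .
\]
Indeed, if $\gamma_k>1/4$, take $z=\phi_k$. Otherwise apply Lemma A.1(b) with $\epsilon=1/2$, note that $1+\omega/\omega_j\le3$ for the frequencies involved, and change the sign of $z$ if necessary.

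Let $\theta_r=z/(2\omega)$, let $u$ have error at most $E$ on $\M_f(\delta)$, and write $F=F(\omega^2)$. For every unit vector $w_0\in U$, the two models with $\tilde A=A$ and $\tilde Bw=Bw\pm\delta\omega\langle w,w_0\rangle\phi_k$ belong to $\M_f(\delta)$. Applying (A.3) to both, with $\psi=\phi_k$, and subtracting gives
\[
\delta\omega\|F\|\le E. \tag{A.5}
\]

Now put $t=\min\{1,\delta\omega/(C_B\gamma_k)\}$ and $\psi=\phi_k+tz$. Then $\|\psi\|\le2$, $\|\psi\|_1\ge\omega$ and
\[
\|(A-\omega^2)\psi\|_{-1}\le\delta\omega\le\delta\|\psi\|_1 .
\]
A suitable multiple $R$ of an orthogonal reflection of $H$ maps $A^{1/2}\psi$ to $-A^{-1/2}(A-\omega^2)\psi$. It is symmetric and $\|R\|\le\delta$. With $Q=A^{1/2}RA^{1/2}$, the model $(A+Q,B)$ belongs to $\M_f(\delta)$, and $(A+Q)\psi=\omega^2\psi$.

Applied to this model and to the nominal one, (A.3) gives $|\langle BF-\theta_r,\psi\rangle|\le2E$ and $|\langle BF-\theta_r,\phi_k\rangle|\le E$. Hence $|\langle BF-\theta_r,z\rangle|\le3E/t$. Together with (A.5), this yields
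\[
\frac1{2\omega}=\langle\theta_r,z\rangle\le\frac{3E}t+\frac{C_B\gamma_kE}{\delta\omega}\le\frac{4E}t .
\]
Thus $E\ge\frac18\min\{1/\omega_k,\ \delta/(C_B\gamma_k)\}$. Taking the supremum over $k$ completes the proof.
\end{pf}

\begin{pf}{Proposition 3.2}
\textbf{(a)} If $(H_p)$ holds, then
\[
\min\{1/\omega_k,\delta/\gamma_k\}\le\omega_k^{-p/(1+p)}(C\delta\omega_k^p)^{1/(1+p)}=(C\delta)^{1/(1+p)} .
\]
Conversely, suppose that $\Phi(\delta)=O(\delta^{1/(1+p)})$. Take $\delta=\eta\omega_k^{-1-p}$, with $\eta\le1/6$ small and independent of $k$. Then $\Phi(\delta)<1/\omega_k$, which forces $\delta/\gamma_k<1/\omega_k$, \emph{i.e.}, $\gamma_k>\eta\omega_k^{-p}$. Proposition 3.1 now gives the assertion.

\textbf{(b)} With $\delta$ chosen in the same way, $E_c(\delta)<1/(4\omega_k)$. Put $\epsilon=\delta\omega_k/8=\eta\omega_k^{-p}/8\le1$. If $\gamma_k\le\epsilon^2/(2+2\|B\|)$, Lemma A.1(b) gives a unit vector $z\in Y(\omega_k,\epsilon)$ with $\|B^*z\|\le\epsilon$, which contradicts Lemma A.4. Hence $(H_{2p})$ holds. The second assertion follows from this, from \textbf{(a)} and from $E_c\le E_f$.

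\textbf{(c)} By \textbf{(a)}, \textbf{(b)} and Lemma A.1(a), $E_c(\delta)=O(\delta)$ is equivalent to $\inf_{\omega\ge0}\gamma(\omega)>0$.

By duality, exact controllability of the wave equation is equivalent to exact observability of $z''+Az=0$ through $B^*z'$. In the variables $x_\pm=z'\pm iA^{1/2}z$, this system reads $x_\pm'=\pm iA^{1/2}x_\pm$, with output $\frac12B^*(x_++x_-)$. By the resolvent test ([21], Theorem 5.1), it is exactly observable in some time if and only if
\[
\|x_+\|+\|x_-\|\le C\left\{\|(A^{1/2}-\omega)x_+\|+\|(A^{1/2}+\omega)x_-\|+\|B^*(x_++x_-)\|\right\}
\]
for all real $\omega$ and all $x_\pm\in V$. By symmetry it suffices to consider $\omega\ge0$, and then $\|x_-\|\le\|(A^{1/2}+\omega)x_-\|$. Since $B^*$ is bounded, the inequality is equivalent to its case $x_-=0$, which is $\inf_{\omega\ge0}\gamma(\omega)>0$.
\end{pf}

\begin{pf}{Proposition 3.3}
Comparison with a cube contained in $\Omega$ and a cube containing it gives $\omega_k\asymp k^{1/d}$.

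\textbf{(a)} The frequencies $\omega_{N+1},\dots,\omega_{2N}$ are covered by at most $C/\delta$ intervals $[\omega-\delta\omega/8,\omega+\delta\omega/8]$ with $1\le\omega\le CN^{1/d}$. For $N=\lceil2Cm/\delta\rceil$, one of these intervals contains more than $m$ of them. The corresponding space $Y(\omega,\delta\omega/8)$ contains a unit vector with $B^*z=0$, and Lemma A.4 applies.

\textbf{(b)} Let $\lambda_k$ and $\phi_k$ now refer to $A+\eta\xi$. Constants may depend on $A$ and $\eta$. As $0\le\xi\le1$, one has $\lambda_k\asymp k^{2/d}$ uniformly in $\xi$. The Dirichlet heat kernel is bounded by $Ct^{-d/2}$ ([8], Chapters 2 and 3). Taking $t=1/\lambda_k$ gives $\|\phi\|_{L_\infty}^2\le Ck$ for every normalized eigenfunction $\phi$ associated with $\lambda_k$.

\emph{Eigenvalue gaps.} Fix $k$, $\epsilon\ge0$ and a scale $\ell=2^{-n}$. Let $G$ be the event $\{\lambda_{k+1}-\lambda_k\le\epsilon\}$, and condition on the variables of all other scales. The variables $t_I=\eta\ell\xi_I$, $I\in\mathcal D_n$, are uniform on $[0,\alpha]$, where $\alpha=\eta\ell$.

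Each eigenvalue is Lipschitz and non-decreasing in each $t_I$, and it increases by $s$ when all $t_I$ do. By Rademacher's theorem and the first-order perturbation formula, the derivatives $\partial_I=\partial/\partial t_I$ satisfy almost everywhere
\[
\sum_I\partial_I\lambda_k=1,\qquad0\le\partial_I\lambda_k\le Ck\ell^d. \tag{A.6}
\]
Let $\lambda^*=Ck^{2/d}$ be a deterministic upper bound for $\lambda_{k+1}$. Extend the eigenfunctions by zero and define
\[
e_I=\alpha\ell^2\sum_{\lambda_j\le\lambda^*}\int_I|\nabla\phi_j|^2,\qquad\text{so that}\qquad\sum_Ie_I\le C\alpha\ell^2k^3 .
\]

Freeze all variables except $t=t_I$, and let $t'\le t$. The functions in the span of $\phi_1(t'),\dots,\phi_{k+1}(t')$ with zero mean on $I$ form a space of dimension at least $k$. By Poincar\'e's inequality on $I$, its unit vectors $z$ satisfy $\alpha\int_Iz^2\le e_I(t')$. The min-max principle then gives
\[
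\lambda_k(t)\le\lambda_{k+1}(t')+e_I(t').
\]
If $G$ occurs at $t$, then also $\lambda_k(t)\ge\lambda_{k+1}(t)-\epsilon\ge\lambda_{k+1}(t')-\epsilon$. Since $\lambda_k$ is monotone in $t$, it follows that $\int_{t'}^\alpha1_G\,\partial_I\lambda_k\,dt\le\epsilon+e_I(t')$.

Bound the integral over $[0,t']$ by (A.6), and average over $t'\in[0,\ell\alpha]$. This gives
\[
\int_0^\alpha1_G\,\partial_I\lambda_k\,dt\le Ck\ell^{d+1}\alpha+\epsilon+\frac1{\ell\alpha}\int_0^\alpha e_I(t')\,dt' .
\]
Divide by $\alpha$, take expectations and sum over the at most $C\ell^{-d}$ cubes. By (A.6),
\[
\mathbb P(G)\le C\big(k^3\ell+\epsilon\,\ell^{-d-1}\big).
\]
Taking $\epsilon=0$ and $\ell\to0$ shows that the spectrum is almost surely simple. Taking $\ell\asymp k^{-5}$ and $\epsilon=k^{-5d-7}$ gives $\mathbb P(G)\le Ck^{-2}$. By the Borel--Cantelli lemma, almost surely $\inf_kk^{5d+7}(\lambda_{k+1}-\lambda_k)>0$. In the notation of Lemma A.1(c), $\inf_kk^{5d+8}g_k>0$.

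\emph{Actuator coefficients.} Fix $\xi$. Choose a dyadic scale $\ell\asymp k^{-1/d}$ with $\ell\|\nabla\phi_k\|\le1/2$. By Poincar\'e's inequality, the cubes of this scale satisfy $\sum_I\ell^{-d}(\int_I\phi_k)^2\ge1/4$. Hence $|\int_I\phi_k|\ge c\ell^d$ for one of them.

The number $\beta_k=\langle\beta+\eta\xi',\phi_k\rangle$ is an affine function of the corresponding variable $\xi_I'$, with slope at least $c\ell^{d+1}\ge ck^{-2}$ in modulus. Therefore $\mathbb P(|\beta_k|\le\epsilon)\le Ck^2\epsilon$ for all $\epsilon\ge0$, and almost surely $\inf_kk^4|\beta_k|>0$.

Lemma A.1(c) now gives $\inf_kk^{5d+12}\gamma_k>0$, which is $(H_p)$ with $p=d(5d+12)$.
\end{pf}

\begin{pf}{Proposition 4.1}
\textbf{(a)} The lengths $\tau_i=\tau n/(n+i)^2$ have sum at most $\tau$. By ([14], Theorem 1.3.5), $\varphi$ is a smooth probability density supported in $[0,\tau]$, and $|\varphi^{(q)}|\le2^q/(\tau_1\cdots\tau_{q+1})$. Put $R=\tau n\ge512L^2$. Since $(n+q+1)!/n!\le2^{n+1}4^qq!$,
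\[
|\varphi^{(q)}|\le4^{n+1}R^{-1}(32/R)^q(q!)^2 .
\]
Leibniz's rule gives
\[
\mu^{(l)}=\sum_{j<n}\sum_{i\le j}\binom{j+l}{j-i}\frac{t^i}{i!}\varphi^{(l+i)} .
\]
Using $\binom{j+l}{j-i}\le2^{j+l}$, $\ (l+i)!\le2^{l+i}l!\,i!$ and $0\le t\le\tau$, one obtains
\[
|\mu^{(l)}|\le\frac{2^{n+l}4^{n+1}}R\Big(\frac{128}R\Big)^l(l!)^2\sum_{i<n}\Big(\frac{128}n\Big)^ii!
\ \le\ \frac{4\cdot2^{10n}}R\Big(\frac{256}R\Big)^l(l!)^2 .
\]
As $(l!)^2\le(2l+1)!$, the $l$-th term of the series for $\kappa$ is at most $4\cdot2^{10n}(L/R)2^{-l}$ in modulus. This proves \textbf{(a)}.

\textbf{(b)} Integrate term by term, using $\int\mu^{(l)}(t)e^{-t\zeta}dt=\zeta^l\hat\mu(\zeta)$.

\textbf{(c)} Integration by parts gives
\[
\hat\mu(\zeta)=\int\varphi(t)e^{-t\zeta}\sum_{j<n}\frac{(t\zeta)^j}{j!}\,dt,\qquad
1-\hat\mu(\zeta)=\int\varphi(t)e^{-t\zeta}\sum_{j\ge n}\frac{(t\zeta)^j}{j!}\,dt .
\]
The two sums are bounded by $e^{t|\zeta|}$ and $(t|\zeta|/n)e^{t|\zeta|}$, respectively. On $\mathcal P$ one has $|\zeta|\le\operatorname{Re}\zeta+1/2$. The assertion follows since $t\le\tau\le1$, $e^{1/2}<2$ and $n\ge\tau\Lambda^2$.
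\end{pf}

\begin{pf}{Proposition 4.2}
By linearity, assume that $\|\theta_r\|_1\le1$. By $(H_p)$ and Lemma A.1(a), condition (A.1) holds with $\Gamma=c\Lambda^{-p}$ for some $c\le1$. This fixes $C_2=C_1/c$. Let $\W v=\int_0^LS(s,A)Bv(s)\,ds$. Lemma A.3, with $\delta=0$ and $K\to\infty$, provides $v$ with $[v]\le2\sqrt L$ and $\|\W v-\theta_r\|\le C/\Lambda$.

Define $f_s(x)=\sqrt x\sin(s/\sqrt x)$ for $x>0$, and $f_s(x)=0$ for $x\le0$. Then
\[
S(s,A)=f_s(A^{-1}),\qquad S(s,A_X)P_X=f_s(A_X^{-1}P_X).
\]
For $x>0$ one has $|f_1(x)|\le\min\{1,\sqrt x\}$ and $|f_1'(x)|\le1/x$. For an increment $y\le1$, use the first bound when $x\le y^{2/3}$ and the second otherwise. This shows that $f_1$ is H\"older continuous of order $1/3$ on $\R$. As $f_s(x)=sf_1(x/s^2)$, the H\"older constant of $f_s$ is $Cs^{1/3}$.

By [1], a function $f$ on $\R$ with H\"older constant $N$ of order $1/3$ satisfies $\|f(M_1)-f(M_2)\|\le CN\|M_1-M_2\|^{1/3}$ for all bounded self-adjoint operators $M_1$, $M_2$. Consequently,
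\[
\|\W-\W_X\|\le C\sqrt L\,(Lh^2)^{1/3}=C\sqrt\rho .
\]
Using this bound twice, together with the optimality of $v_X$,
\begin{align*}
\|\W v_X-\theta_r\|&\le\|\W_Xv_X-\theta_r\|+C\sqrt\rho\,[v_X]\le C\big(\|\W_Xv-\theta_r\|+\sqrt\rho\,[v]\big)\\
&\le C\big(\Lambda^{-1}+L^{4/3}h^{2/3}\big)\le C/\Lambda .
\end{align*}
Finally, Proposition 4.1 gives $\T u_X=\hat\mu(A)\W v_X$ and $\|\hat\mu(A)\|\le2$. It also gives $|1-\hat\mu(\lambda)|\le\min\{3,2\lambda/\Lambda^2\}\le\sqrt{6\lambda}/\Lambda$ for $\lambda\ge1$. Hence $\|\T u_X-\theta_r\|\le C/\Lambda$.
\end{pf}

\begin{pf}{Proposition 5.1}
The control in the proof of Proposition 3.1 is either zero or $u=\mathcal Kv$. In the latter case, $\|u(t)\|\le2^{10n}\sqrt L\,[v]\le2^{10n+1}L$. By (4.1), $n\le C(L\Lambda+(1+1/t_F)L^2)$. It remains to recall that $L\le C\Phi/\delta$ and $\Lambda=1/(2\Phi)$.
\end{pf}

\begin{pf}{Proposition 5.2}
Extend $u$ by zero outside $(0,t_F)$, and $\theta$ by zero to $t<0$. In the given cube, $e^t\theta$ solves the homogeneous HEq for all times. By the interior analyticity estimates in $x$, there is a fixed smaller cube $I$ on which $\T u$ differs by at most $C2^{-N}[u]$ from its Taylor polynomial of degree $N$ in $x_1$, for every $N$.

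Let $\theta_r$ be $c/N$ times the product of two functions. The first is a fixed cut-off equal to $1$ on $I$. The second is a sine in $x_1$ with $2N$ full periods across $I$. For small $c$, $\|\theta_r\|_1\le1$.

On each line parallel to the $x_1$-axis, the polynomial does not change sign in at least $N$ of these periods. Its $L_2(I)$ distance to $\theta_r$ is therefore at least $c'/N$. Hence $c'/N\le\varepsilon+C2^{-N}[u]$, and it suffices to take $N=\lfloor c'/(2\varepsilon)\rfloor$.
\end{pf}

\begin{pf}{Proposition 6.1}
It is enough to bound $\Phi$ from above and $E_0$ from below.

\emph{Upper bounds.} In case \textbf{(a)}, the wave equation is exactly controllable, since $\cO$ is a neighbourhood of the whole boundary ([2]; [24], Chapter 7). By Proposition 3.2, $(H_0)$ holds.

In the other two cases, consider the indices with $\gamma_k\le1/2$, and let $z\in Y(\omega_k,1)$ be given by Lemma A.1(b). Then $\|z\|_{L_2(\cO)}\le C\gamma_k$ and $\|(A-\omega_k^2)z\|\le C\omega_k\gamma_k$.

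On a rectangle, the Schr\"odinger equation is exactly observable from every non-empty open set ([15]; [24], Chapter 8). By ([21], Theorem 5.1), this implies $\|z\|\le C(\|(A-\omega_k^2)z\|+\|z\|_{L_2(\cO)})$. Hence $(H_1)$ holds in case \textbf{(b)}.

On the disk, the spectral inequality of [17] states that $\|z\|\le Ce^{C\omega}\|z\|_{L_2(\cO)}$ for combinations of eigenfunctions with $\omega_j\le\omega$. Hence $\gamma_k\ge ce^{-C\omega_k}$ in case \textbf{(c)}, which gives $\Phi(\delta)\le C/\log(1/\delta)$.

\emph{Lower bounds.} Suppose that two models in $\M_0(\delta)$ have adjoint eigenfunctions $\psi_+$ and $\psi_-$ with the same real eigenvalue, and that $q=\psi_+-\psi_-\ne0$ vanishes on $\cO$. Subtracting the two identities (A.3), with $\theta_r=q/\|q\|_1$, gives
\[
E_0(\delta)\ge\frac{\|q\|^2}{\|q\|_1\,(\|\psi_+\|+\|\psi_-\|)}. \tag{A.7}
\]
Such pairs are now constructed. Coefficient errors which are not mentioned are zero.

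\textbf{(a)} Take $\phi_1>0$ and a non-zero $f\in C_c^\infty(\{|x|<r_0\})$ with $|f|+|(A-\omega_1^2)f|\le\phi_1/2$. The functions $\psi_\pm=\phi_1\pm\delta f$ are eigenfunctions, with eigenvalue $\omega_1^2$, for the errors $\check a_0=\mp\delta(A-\omega_1^2)f/\psi_\pm$. As $|\check a_0|\le\delta$, (A.7) gives $E_0\ge c\delta$.

\textbf{(b)} Take a non-zero $f\in C_c^\infty(0,\pi)$ which vanishes on the projection of $\cO$ onto the $x_1$-axis and satisfies $|f|+|f+f''|\le\frac12\sin x_1$. With $n=\lceil\delta^{-1/2}\rceil$, put
\[
\psi_\pm=(\sin x_1\pm f(x_1))\sin nx_2,\qquad
\check a=\operatorname{diag}\Big(0,\ \pm\frac{f+f''}{n^2(\sin x_1\pm f)}\Big).
\]
Then $|\check a|\le\delta$, and $\psi_\pm$ are eigenfunctions with eigenvalue $n^2+2$. Thus (A.7) gives $E_0\ge c/n$.

\textbf{(c)} Use polar coordinates $(r,\vartheta)$, and fix $r_0<r_1<r_2<1$ with $\cO\subset\{r<r_0\}$. Let $n$ be large, and let $j$ be the first positive zero of the Bessel function $J_n$, so that $j/n\to1$. Let $R(r)\ge0$ be the multiple of $J_n(jr)$ whose maximum on $[0,1]$ is $R(r_*)=1$. Then $\phi=R(r)\cos n\vartheta$ is a Dirichlet eigenfunction with $-\Delta\phi=j^2\phi$. Rescaled elliptic estimates give $\|\phi\|_{C^i}\le Cn^i$ for $i\le2$.

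For some $\sigma>0$ independent of $n$, one has $n^2-j^2r^2\ge\sigma^2n^2$ on $(0,r_2)$. The maximum principle for $R''+R'/r=(n^2/r^2-j^2)R$ then gives $R\le(r/r_2)^{\sigma n}$ there. Hence $r_*\ge r_2$. By interior estimates, for some fixed $\sigma'>0$,
\[
\|\phi\|_{C^2(\{r\le r_1\})}\le\epsilon^2,\qquad\text{where }\epsilon=e^{-\sigma'n}.
\]

Consider the rings $\mathcal R_1=\{r_0\le r\le r_1\}$ and $\mathcal R_2=\{|r-r_*|\le c/n\}$. Here $c$ is so small that $\mathcal R_2\subset\Omega$ and $R\ge1/2$ on $\mathcal R_2$. Let $\chi_1$ be a fixed smooth radial function which passes from $0$ to $1$ across $\mathcal R_1$. Let $\chi_2$ pass from $1$ to $0$ across $\mathcal R_2$, with $\|\chi_2\|_{C^i}\le Cn^i$ for $i\le3$. Define
\[
\psi_\pm=\epsilon\chi_2\cos(jx_1)\pm\chi_1\phi .
\]
For $\psi=\psi_\pm$, put $\varrho=-\Delta\psi-j^2\psi$ and $N=(\psi^2+|\nabla\psi|^2)^{1/2}$. The residual $\varrho$ is supported in the two rings.

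The first term of $\psi$ dominates on $\mathcal R_1$, because $\cos^2(jx_1)+j^2\sin^2(jx_1)\ge1$. The second dominates on $\mathcal R_2$, because $\phi^2+|\nabla\phi|^2\ge R^2$. More precisely, with $N_1=\epsilon$ and $N_2=1$, one has on $\mathcal R_i$
\[
N\ge N_i/4,\qquad\|\psi\|_{C^2}\le Cn^2N_i,\qquad\|\varrho\|_{C^1}\le Cn^3\epsilon N_i .
\]
On the rings, define
\[
b=\frac{\varrho\,\nabla\psi}{N^2},\qquad\check a_0=\dv b-\frac{\varrho\,\psi}{N^2},
\]
and extend both by zero. Then $|b|+|\check a_0|\le Cn^5\epsilon$ and
\[
\tilde A^*\psi=-\Delta\psi+\psi-\dv(b\psi)+\check a_0\psi=(j^2+1)\psi .
\]
For $n=\lceil C'\log(1/\delta)\rceil$ with $C'$ large, both models belong to $\M_0(\delta)$. The difference $q=2\chi_1\phi$ vanishes on $\cO$. It satisfies $\|q\|\ge cn^{-1/2}$, $\|\psi_\pm\|\le\|q\|$ and $\|q\|_1\le Cn\|q\|$. Hence (A.7) gives $E_0(\delta)\ge c/n\ge c/\log(1/\delta)$.
\end{pf}

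\end{document}
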